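# Sharp Error Bounds for Simulation-based Inference via Langevin Dynamics with Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model can be simulated but its likelihood cannot be evaluated, one can learn the score of a single observation, add it over the $n$ data points, and run Langevin Monte Carlo. Jiang, Wang and Yang (2025) bounded the expected squared total variation error of this sampler. Their bound is linear in three training errors, grows linearly with the running time, and never falls below order $n^{-1/2}$. In this paper, we prove, in fixed dimension and under weaker conditions, a bound that is at most a constant times the square of theirs. It is quadratic in the score-matching and mean-matching errors, contains no curvature-matching error, and remains accurate for exponentially long runs. No sampler based on the same estimated score can have a better worst-case dependence on these errors. We also treat estimated scores that are merely measurable, and show that their error can accumulate with the running time.

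**Keywords:** Bartlett identities, intractable likelihood, lower bounds, Markov chain perturbation.

## 1 Introduction

Mechanistic models in epidemiology, genetics and economics are often specified by a program that generates data. Their likelihoods are rarely computable, so Bayesian analysis has to proceed from simulations. This task is known as simulation-based inference (SBI).

Jiang, Wang and Yang (2025), henceforth JWY, proposed an SBI method for large i.i.d. samples. A network estimates the likelihood score of one observation, and its sum over the data drives Langevin Monte Carlo (LMC). The network is trained to respect the two Bartlett identities, through a debiasing step and a curvature penalty. Their main theorem bounds the posterior approximation error in terms of a score-matching error, a curvature-matching error and a mean-matching error.

That theorem leaves open how accurate the sampler is. It does not certify a total variation error below $n^{-1/4}$, even for a perfect network. It also deteriorates as the chain runs longer, and it does not show whether all three errors matter.

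In this paper, we settle these questions in fixed dimension. The analysis has two main components. First, a change of measure bounds the error of the summed score without differentiating the network. This removes the curvature term and requires only averaged training errors. Second, we weight the error made at each step by its influence on the last iterate. This gives a quadratic bound that does not accumulate over time.

The table compares the bounds on the expected squared total variation distance. Here $h$ is the rescaled step size and $T$ is the running time.

| Source of error | JWY, Theorem 2 | Theorem 1 below |
|---|---|---|
| score matching | $(1+T)\,\tilde\varepsilon_1\log n$ | $\varepsilon_1^2\le\tilde\varepsilon_1^2$ |
| curvature matching | $(1+T)\,\tilde\varepsilon_2\log n$ | none |
| mean matching | $(1+T)\,\tilde\varepsilon_3\sqrt{n\log n}$ | $n\varepsilon_3^2\le n\tilde\varepsilon_3^2$ |
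| discretization | $h$ | $h^2$ |
| remainder | $(1+T)(\log n)^{3/2}n^{-1/2}$ | $n^{-2}\log(n+T)$, for $T\le e^{cn}$ |

Section 2 describes the sampler and the existing guarantee. Section 3 states the upper bounds, Section 4 gives lower bounds, and Section 5 discusses limitations. Related work and all proofs are in the appendix.

## 2 Background and Preliminary Results

Let $X_1,\dots,X_n$ be i.i.d. from $P_{\theta^*}$, in a family with densities $p_\theta$, $\theta\in\mathbb R^d$. The prior is $\pi$, the posterior is $\pi_n$, and the true score is $s^*(\theta,x)=\nabla_\theta\log p_\theta(x)$. We write $\mathbb E$ for expectation over the data, $\mathbb E_\theta$ for expectation over $X\sim P_\theta$, and $|\cdot|$ for the Euclidean norm. The Fisher information at $\theta^*$ is $I$, and its smallest eigenvalue is $\lambda$.

### 2.1 Langevin sampling with an additive score

Let $\hat s$ be a jointly measurable estimate of $s^*$, and put $e=\hat s-s^*$. The estimate may depend on $n$. As in the analysis of JWY, it is held fixed when we average over the data. The sampler is

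$$
\theta^{(k+1)}=\theta^{(k)}+\tau_n\Big(\sum_{i=1}^n\hat s(\theta^{(k)},X_i)+\nabla\log\pi(\theta^{(k)})\Big)+\sqrt{2\tau_n}\,U_k, \tag{1}
$$

with independent standard Gaussian vectors $U_k$. Let $\hat\pi_n$ be the law of $\theta^{(K)}$ given the data, and set $h=n\tau_n$ and $T=Kh$. Throughout, the initial law $\mu_0$ may depend on the data and is a *warm start*: $\chi^2(\mu_0\|\pi_n)\le\eta^2$ for a constant $\eta>0$.

### 2.2 The existing guarantee

Put $R=C_0\sqrt{\log n}$ and $\mathcal A_n=\{\theta:\sqrt n|\theta-\theta^*|<R\}$. JWY define $\tilde\varepsilon_1^2,\tilde\varepsilon_2^2,\tilde\varepsilon_3^2$ as the suprema over $\mathcal A_n$ of

$$
\mathbb E_\theta|e|^2,\qquad \|\mathbb E_\theta[\nabla_\theta\hat s+\hat s\hat s^T]\|_F^2,\qquad |\mathbb E_\theta\hat s|^2 .
$$

They assume a $\lambda_L$-Lipschitz true score, square-integrable envelopes for the second derivatives of $s^*$ and $\hat s$ near $\theta^*$, and a log-Sobolev inequality with constant $C_{\rm LSI}$ for the posterior of $\sqrt n(\theta-\theta^*)$. They also assume

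$$
\mathbb E\,\pi_n(|\theta-\theta^*|>t)\le e^{-C_1nt^2}\quad\text{for }t>\sqrt{\log n/n}, \tag{2}
$$

and take $C_0=\max\{1,\sqrt{6/C_1}\}$. Further conditions concern the maximum likelihood estimator and the moments and growth of the scores. Their discretization step implicitly needs a Lipschitz prior score, which we count among their hypotheses. For small $h$, their Theorem 2 gives $\mathbb E\,d_{\rm TV}^2(\hat\pi_n,\pi_n)\lesssim\mathsf B$, where

$$
\begin{aligned}
\mathsf B&=\eta^2e^{-T/(5C_{\rm LSI})}+dC_{\rm LSI}\lambda_L^2h+\varepsilon_n(T+\eta C_{\rm LSI}),\\
\varepsilon_n^2&=(\tilde\varepsilon_1^2+\tilde\varepsilon_2^2)\log^2n+n\tilde\varepsilon_3^2\log n+n^{-1}\log^3n .
\end{aligned}\tag{3}
$$

### 2.3 Mean-zero structure and curvature

JWY expand $e(\theta,\cdot)$ around $\theta^*$, which brings in its Jacobian and hence $\tilde\varepsilon_2$. We keep $\theta$ fixed and change the law of the observation:

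$$
\mathbb E_{\theta^*}e(\theta,X)=\mathbb E_\theta\hat s(\theta,X)+\mathbb E_\theta\Big[e(\theta,X)\Big(\frac{p_{\theta^*}(X)}{p_\theta(X)}-1\Big)\Big].
$$

The first term is the mean-matching error. The Cauchy–Schwarz inequality suggests that the second is at most of order $\tilde\varepsilon_1|\theta-\theta^*|$. Lemma 2 makes this rigorous, and accounts for the dependence between the summed error and the location of the posterior.

## 3 Theoretical Results

The conditions on the model are stated as Assumption 3 in Appendix B.1. They require a smooth true score and prior, $\lambda>0$, and posterior consistency at a polynomial rate. They include no functional inequality and no condition on the maximum likelihood estimator. The conditions on $\hat s$ are as follows.

**Assumption 1 (Averaged score-matching error).** Let $C_0^2\ge12/\lambda$. Let $q$ be the density of $\mathcal N(\theta^*,\sigma^2\mathrm{Id}/n)$, where $\sigma\ge\sigma_0$ is fixed and $\sigma_0$ is the model constant given in Lemma 2. The quantities

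$$
\varepsilon_1^2=\int_{\mathcal A_n}\mathbb E_\theta|e(\theta,X)|^2q(\theta)\,d\theta,\qquad
\varepsilon_3^2=\int_{\mathcal A_n}|\mathbb E_\theta\hat s(\theta,X)|^2q(\theta)\,d\theta
$$

are finite. We write $\varepsilon^2=\varepsilon_1^2+n\varepsilon_3^2$.

**Assumption 2 (Smooth estimated score).** On a fixed ball $|\theta-\theta^*|\le\delta$, the Jacobian $\nabla_\theta\hat s(\cdot,x)$ is $M(x)$-Lipschitz, where $\mathbb E_{\theta^*}M(X)^2\le C_5^2$. The envelope $M$ may depend on $n$.

Constants, including those in $\lesssim$, may depend on the model, the prior, $d,\eta,C_0,\sigma,\delta,C_5$ and the number $\kappa$ below. They do not depend on $n$, $h$, $K$ or $\hat s$.

**Theorem 1 (Posterior approximation error for smooth scores).** *Suppose Assumptions 1–3 hold, and fix $\kappa\in(0,\lambda)$. There is $c>0$ such that for all $n\ge2$, $h>0$ and $K\ge1$ with $T\le e^{cn}$,*

$$
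\mathbb E\,d_{\rm TV}^2(\hat\pi_n,\pi_n)\lesssim
\underbrace{e^{-2\kappa T}}_{\text{burn-in}}+\underbrace{h^2}_{\text{discretization}}+\underbrace{\varepsilon_1^2+n\varepsilon_3^2}_{\text{score error}}+\underbrace{\frac{\log(n+T)}{n^2}}_{\text{remainder}} .
$$

The proof is in Appendix B.3. The next statement, proved in Appendix B.5, gives the comparison with (3).

**Corollary 1.** *The hypotheses of Theorem 2 of JWY imply Assumptions 1–3, with $\lambda\ge1/C_{\rm LSI}$, $\varepsilon_1\le\tilde\varepsilon_1$ and $\varepsilon_3\le\tilde\varepsilon_3$. Under those hypotheses, $\mathbb E\,d_{\rm TV}^2(\hat\pi_n,\pi_n)\lesssim\mathsf B^2$ for every $K\ge1$.*

**Remark 1 (Tuning).** For a root mean square error of order $\xi\ge\sqrt{\log n}/n$, it suffices to have $\varepsilon_1\lesssim\xi$, $\varepsilon_3\lesssim\xi/\sqrt n$ and $h\asymp\xi$, with $O(\xi^{-1}\log(1/\xi))$ steps. The bound (3) requires $\xi^2$ in place of $\xi$ in each condition. It also requires $\tilde\varepsilon_2\lesssim\xi^2$ and $\xi\gtrsim n^{-1/4}$.

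Assumption 2 excludes ReLU networks. Our second result needs no continuity or growth condition on $\hat s$. Put $\varepsilon_4^4=\int_{\mathcal A_n}\mathbb E_\theta|e|^4q\,d\theta$, which may be infinite.

**Theorem 2 (Posterior approximation error for measurable scores).** *Suppose Assumptions 1 and 3 hold, and fix $\kappa\in(0,\lambda)$. For all $n\ge2$, $h>0$ and $K\ge1$,*

$$
\mathbb E\,d_{\rm TV}^2(\hat\pi_n,\pi_n)\lesssim e^{-2\kappa T}+h^2+\varepsilon^2
+\underbrace{\min\Big\{T\varepsilon^2,\ T^2\Big(\varepsilon^4+\frac{\varepsilon_4^4}{n}\Big)\Big\}}_{\text{accumulated error}}+\frac{(1+T)^2}{n^2}.
$$

The proof is in Appendix B.4.

**Remark 2 (Bounded errors).** If $|e|\le B$ on $\mathcal A_n$, then $\varepsilon_4^4\le B^2\varepsilon^2$. The accumulated error is then $O(\varepsilon^2)$ for all $T\le\min\{1/\varepsilon,\sqrt n/B\}$.

## 4 Lower Bounds

The following examples are Gaussian location models with a standard Gaussian prior. In some of them, each observation carries an ancillary coordinate.

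**Theorem 3 (Sharpness).** *The following hold for all large $n$. The examples in (a)–(c) satisfy all hypotheses of JWY with absolute constants.*

*(a) Score error. For $u\in[0,1]$ and $v\in[0,n^{-1/2}]$, there are two models with a common $\hat s$, each with $\tilde\varepsilon_1^2=u^2+v^2$, $\tilde\varepsilon_2=v^2$ and $\tilde\varepsilon_3=v$. Any approximate posterior computed from the data, the prior and $\hat s$ satisfies $\mathbb E\,d_{\rm TV}^2\gtrsim\tilde\varepsilon_1^2+n\tilde\varepsilon_3^2$ in one of them. The same holds for (1) with suitable warm starts, for all $h$ and $K$.*

*(b) Burn-in and discretization. There is an example with $\hat s=s^*$ and $\lambda=1$ in which $d_{\rm TV}^2\gtrsim(1-h-h/n)^{2K}+h^2$ whenever $h\le1/4$ and $T\ge1$.*

*(c) Remainder and running time. There is a constant $C$ such that, for $h\le1$ and $T\ge n^C$, some example with $\tilde\varepsilon_1=\tilde\varepsilon_2=\tilde\varepsilon_3=0$ satisfies*

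$$
\mathbb E\,d_{\rm TV}^2\gtrsim\begin{cases}n^{-2}\log T,&T<e^{Cn},\\1,&T\ge e^{Cn}.\end{cases}
$$

*(d) Accumulation without Assumption 2. There are a constant $T_0$ and a model with $d=3$ satisfying Assumption 3 with the following property. For $T\ge T_0$ and $0<u\le1/T$, some $\hat s$ has $\varepsilon^2\lesssim u$, while the chain with $\mu_0=\pi_n$ and $h=T/K$ satisfies $\liminf_{K\to\infty}\mathbb E\,d_{\rm TV}^2\gtrsim Tu$.*

The proof is in Appendix B.6. Taking $v=0$ in (a) shows that enforcing both Bartlett identities exactly does not improve the order $\varepsilon_1^2$. Part (d) shows that the term $T\varepsilon^2$ in Theorem 2 is attained, so Assumption 2 cannot be dropped from Theorem 1.

## 5 Discussion

In regular models of fixed dimension, the worst-case score error of the sampler is of order $\varepsilon_1^2+n\varepsilon_3^2$. The curvature penalty may still help in training by lowering these errors, but the guarantee does not need it.

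Several questions remain. First, our constants may grow exponentially with $d$. Second, the proposal used for training depends on the data in practice, and neither the analysis of JWY nor ours accounts for this. Lastly, we have shown the remainder in Theorem 1 to be sharp only for $T\ge n^C$, and we make no such claim for the remainder in Theorem 2.

# Appendix

Appendix A reviews earlier work and credits the tools we use. Appendix B contains the proofs and ends with two auxiliary lemmas on Markov chains.

## A Review of Related Work

**Score-based SBI.** The sampler and the three training errors are due to JWY. Their later paper (Jiang, Wang and Yang, 2026) studies the root of the estimated score, and its bound on the distance to the maximum likelihood estimator still contains the curvature error. Touron et al. (2026) give Wasserstein bounds for annealed LMC with composed posterior scores, assuming strongly log-concave intermediate densities.

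**Inexact scores.** Lee, Lu and Tan (2022) analyze warm-started LMC with an $L^2$-accurate score over a finite time, and show that the stationary law can be far from the target. Cao et al. (2026) and Gu et al. (2026) give further negative results. Yang and Wibisono (2022) obtain time-uniform bounds under an exponential moment condition on the error.

Giapitzakis et al. (2026) prove an adjoint estimate for diffusions that gives a total variation error of the form $\varepsilon+T\varepsilon^2$ under a Poincaré inequality. Inequality (14) below is a discrete-time, warm-start counterpart of that estimate. These works take the error of the full drift as given. Here it must be derived from single-observation errors measured under laws other than that of the data.

**Tools.** Replacing a posterior by a log-concave surrogate follows Nickl and Wang (2022). Telescoping perturbation bounds are standard (Huggins and Zou, 2017; Rudolf and Schweizer, 2018). Lemma 3(a) uses coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006; Altschuler and Chewi, 2024). The identity in Section 2.3 is a finite-difference form of a classical identity for estimating functions (Godambe, 1960).

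First-order discretization bounds for exact LMC, in some cases up to a logarithm, are known (Durmus and Eberle, 2021; Mou et al., 2022). We include a short proof suited to our conditions. It rests on the acceptance ratio of Metropolis-adjusted LMC (Roberts and Rosenthal, 1998).

## B Proofs and Additional Theoretical Results

### B.1 Regularity assumptions and notation

**Assumption 3 (Regular model).**

1. The densities have a common support, and $s^*(\cdot,x)$ is $\lambda_L$-Lipschitz on $\mathbb R^d$ for every $x$.
2. On $|\theta-\theta^*|\le\delta$, the Jacobian $\nabla_\theta s^*(\cdot,x)$ is $M(x)$-Lipschitz, with $\mathbb E_{\theta^*}M^2\le C_5^2$ and $C_5>0$.
3. The matrix $I=-\mathbb E_{\theta^*}\nabla_\theta s^*(\theta^*,X)$ has smallest eigenvalue $\lambda>0$.
4. The prior is positive and differentiable, and $\nabla\log\pi$ is Lipschitz on $|\theta-\theta^*|\le\delta$.
5. For each fixed $r>0$, $\mathbb E\,\pi_n(|\theta-\theta^*|>r)=O(n^{-2})$.

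There is no loss in using the same $M$ and $\delta$ in Assumptions 2 and 3. Condition 1 gives the first inequality below, and the second follows from $\int p_{\theta+t}=1$:

$$
\Big|\log\frac{p_{\theta+t}(x)}{p_\theta(x)}-t^Ts^*(\theta,x)\Big|\le\frac{\lambda_L|t|^2}2,
\qquad \mathbb E_\theta e^{t^Ts^*(\theta,X)}\le e^{\lambda_L|t|^2/2}. \tag{4}
$$

Write $s(x)=s^*(\theta^*,x)$. By (4), the score is sub-Gaussian. Dominated convergence then gives $\mathbb E_\theta s^*(\theta,X)=0$ and $\operatorname{Cov}_{\theta^*}s(X)=I$.

Since $d_{\rm TV}\le1$, in proving Theorems 1 and 2 we may assume that $n$ is large, that $h$ is below a small constant, and that $\kappa\ge0.99\lambda$. Set

$$
L=2\lambda_L,\qquad a=\lambda/5,\qquad b=\min\{1/16,\ a/2,\ (8+2/\kappa)^{-1}\},\qquad J=\lceil1/h\rceil .
$$

Then $a<\kappa/4$ and $1\le Jh\le2$.

All laws are now expressed in the variable $\alpha=\sqrt n(\theta-\theta^*)$, and $B_u$ is the closed ball $|\alpha|\le u$. Define

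$$
Z=\frac1{\sqrt n}\sum_is(X_i),\qquad \bar M=\frac1n\sum_iM(X_i),\qquad
\Delta(\alpha)=\frac1{\sqrt n}\sum_ie\Big(\theta^*+\frac{\alpha}{\sqrt n},X_i\Big).
$$

For a map $F$, let $Q_F(x,\cdot)=\mathcal N(F(x),2h\,\mathrm{Id})$. The kernel $\hat Q$ of (1) has this form, with mean $\alpha+h\nabla\log\pi_n(\alpha)+h\Delta(\alpha)$.

### B.2 Localization

**Lemma 1.** *There are $r>0$ and events $G$ with $\mathbb P(G^c)\lesssim n^{-2}$ on which $\max_i|s(X_i)|\le n^{1/4}$ and there is a function $V=V_1+V_2$ on $\mathbb R^d$ with the following properties. Here $\varrho=r\sqrt n$.*

*(a) $V+\log\pi_n$ is constant on $B_\varrho$.*

*(b) $V$ is $\kappa$-strongly convex, and $\nabla V$ is $L$-Lipschitz.*

*(c) $\nabla^2V_1$ is $\Lambda$-Lipschitz with $\mathbb E\Lambda^2\lesssim1$, and $\nabla V_2$ is $O(1/n)$-Lipschitz.*

*(d) The minimizer $m$ of $V$ satisfies $|m|\le\varrho/2$, $|m|\le C_*(1+|Z|_\infty)$ for a constant $C_*$, and $\mathbb E[e^{2a|m|^2}1_G]\lesssim1$.*

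*Proof.* Let $\ell(\alpha)$ be the negative log-likelihood, and let $2r\le\delta$. On $B_{2\varrho}$,

$$
\|\nabla^2\ell(\alpha)-I\|\le\|\nabla^2\ell(0)-I\|+\frac1n\sum_i\min\{2\lambda_L,2rM(X_i)\}.
$$

Both terms involve averages of bounded variables. By Hoeffding's inequality, outside an event of exponentially small probability,

$$
\sup_{B_{2\varrho}}\|\nabla^2\ell-I\|\le3rC_5. \tag{5}
$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $B_1$ and is supported in the interior of $B_2$. Put $\ell_0(\alpha)=\ell(0)-Z^T\alpha+\alpha^TI\alpha/2$ and

$$
V_1=\ell_0+\chi(\cdot/\varrho)(\ell-\ell_0).
$$

Define $V_2$ in the same way from the negative log-prior and its affine Taylor polynomial at zero. Then (a) holds, and $\nabla V_2$ is $O(1/n)$-Lipschitz.

By (5), the derivatives of $\ell-\ell_0$ of order $j=0,1,2$ are $O(r\varrho^{2-j})$ on $B_{2\varrho}$. The product rule gives $\|\nabla^2V_1-I\|\le Cr$ with $C$ independent of $r$. It also gives (c) with $\Lambda\lesssim(1+\bar M)/\sqrt n$. For small $r$ and large $n$, the map $\nabla V(\alpha)-I\alpha$ is $(\lambda-\kappa)$-Lipschitz, which proves (b).

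The same Lipschitz bound and $\nabla V(m)=0$ imply $|m|\le(\lambda/\kappa)|I^{-1}\nabla V(0)|$, where $\nabla V(0)=-Z+O(n^{-1/2})$. This gives the second claim in (d).

Let $W=I^{-1/2}Z$. Every unit projection of $I^{-1/2}s(X)$ has moment generating function at most $e^{1.01t^2/2}$ for small $|t|$. Chernoff's bound and a finite net of the sphere give $\mathbb P(|W|>x)\lesssim e^{-0.45x^2}$ for $x\le c'\sqrt n$, with $c'>0$ small. On the event $|W|\le c'\sqrt n$ we have $|m|\le\varrho/2$ and $2a|m|^2\le0.41|W|^2+C$. This proves (d).

Finally, $\mathbb P(\max_i|s(X_i)|>n^{1/4})\lesssim ne^{-c\sqrt n}$ by (4). Take $G$ to be the intersection of the three good events. ∎

Let $\zeta=\pi_n(B_\varrho^c)$, so that $\mathbb E\zeta\lesssim n^{-2}$. By Markov's inequality we may also require $(1+\eta^2)\zeta\le1/4$ on $G$. On $G$, define

$$
\nu\propto e^{-V},\qquad \mu=\mu_0(\cdot\mid B_\varrho),\qquad F=\mathrm{id}-h\nabla V,\qquad Q=Q_F .
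$$

The map $F$ is $(1-\kappa h)$-Lipschitz and fixes $m$.

We have $\nu(\alpha)\lesssim e^{-\kappa|\alpha-m|^2/2}$, so $\nu(B_\varrho^c)\lesssim e^{-cn}$. Cauchy–Schwarz gives $\mu_0(B_\varrho^c)^2\le(1+\eta^2)\zeta\le1/4$. Since $\nu$ and $\pi_n$ are proportional on $B_\varrho$, and $2a<\kappa/2$,

$$
\Big\|\frac{d\mu}{d\nu}\Big\|_{L^2(\nu)}^2\le8(1+\eta^2),\qquad \int e^{a|\alpha-m|^2}d\mu\lesssim1. \tag{6}
$$

The triangle inequality now yields

$$
\mathbb E\,d_{\rm TV}^2(\hat\pi_n,\pi_n)\lesssim n^{-2}
+\mathbb E[d_{\rm TV}^2(\mu Q^K,\nu)1_G]+\mathbb E[d_{\rm TV}^2(\mu\hat Q^K,\mu Q^K)1_G]. \tag{7}
$$

From $(R-|m|)_+^2\ge R^2/2-|m|^2$, Lemma 1(d) and $C_0^2\ge12/\lambda$, we also get

$$
\mathbb E\big[e^{-2a(R-|m|)_+^2}1_G\big]\lesssim e^{-aR^2}\le n^{-12/5}. \tag{8}
$$

We measure the score error on the observed data by

$$
\mathcal E^2=\int|\Delta_R(\alpha)|^2\gamma(\alpha)\,d\alpha,\qquad
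\Delta_R=\Delta\,1_{\{|\alpha|<R\}},\qquad \gamma(\alpha)=e^{-b|\alpha-m|^2}.
$$

The symbols $\mathsf P$ and $\mathsf E$ refer to the chain $(Y_k)$ with kernel $Q$, given the data. A subscript indicates its initial point or law.

### B.3 Proof of Theorem 1

We bound the last two terms of (7). Throughout, $f$ is a measurable function with values in $[0,1]$.

**Part 1: The burn-in and discretization errors.** Let $\nu_h\propto\exp(-V+h|\nabla V|^2/4)$. Since $|\nabla V(\alpha)|\le L|\alpha-m|$, for small $h$ this law has bounded moments about $m$, and

$$
d_{\rm TV}(\nu_h,\nu)\le\int\big(e^{h|\nabla V|^2/4}-1\big)d\nu\lesssim h .
$$

Put $\Phi(x,y)=\nu_h(x)Q(x,y)$. Expanding the Gaussian exponent gives

$$
D(x,y):=\log\frac{\Phi(x,y)}{\Phi(y,x)}=V(y)-V(x)-\tfrac12(y-x)^T\big(\nabla V(x)+\nabla V(y)\big).
$$

This is the error of the trapezoidal rule. By Lemma 1(c), $|D|\lesssim\Lambda|y-x|^3+|y-x|^2/n$.

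For bounded $g$, symmetrization and the inequality $|u-v|\le(u+v)|\log(u/v)|$ give

$$
|(\nu_hQ-\nu_h)g|=\tfrac12\Big|\iint(g(y)-g(x))\big(\Phi(x,y)-\Phi(y,x)\big)\Big|\le\iint|g(y)-g(x)|\,|D|\,\Phi .
$$

Under $\Phi$, the $p$th moment of $|y-x|$ is $O(h^{p/2})$. For $g=f$, the bound is therefore $O(\Lambda h^{3/2}+h/n)$. For $g=Q^jf$ with $j\ge1$, Lemma 3(a) shows that $g$ is $w_j$-Lipschitz, where $\sum_jhw_j\lesssim1$. The bound is then $O(w_j(\Lambda h^2+h^{3/2}/n))$. Summing over $0\le j<K$ gives $d_{\rm TV}(\nu_hQ^K,\nu_h)\lesssim\Lambda h+1/n$.

Both $\mu$ and $\nu_h$ have bounded first moments about $m$. Hence $d_{\rm TV}(\mu Q^K,\nu_hQ^K)\lesssim\min\{1,w_K\}\lesssim e^{-\kappa T}$. Altogether,

$$
\mathbb E[d_{\rm TV}^2(\mu Q^K,\nu)1_G]\lesssim e^{-2\kappa T}+h^2+n^{-2}. \tag{9}
$$

**Part 2: The score error.** By Assumptions 2 and 3, $\nabla\Delta$ is $(2\bar M/\sqrt n)$-Lipschitz on $B_\varrho$. Let $R'=C'\sqrt{\log(n+T)}$ and

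$$
G'=G\cap\{\mathcal E\le c_1,\ |m|\le R-1,\ \bar MR'\le c_1\sqrt n\}.
$$

The small constant $c_1$ and the large constant $C'\ge2C_0$ are chosen below. Given them, we take $c$ so small that $T\le e^{cn}$ implies $R'\le\min\{r,c_1/(2C_5)\}\sqrt n$ for large $n$.

Apply Markov's inequality with Lemma 2 below to $\mathcal E$, and with Lemma 1(d) to $m$. Apply Chebyshev's inequality to $\bar M$, which has mean at most $C_5$ and variance at most $C_5^2/n$. This gives

$$
\mathbb P(G\setminus G')\lesssim\varepsilon^2+n^{-2}+R'^2/n^2. \tag{10}
$$

Now work on $G'$. The unit ball about $m$ lies in $B_R$, and $\gamma\ge e^{-b}$ there. On that ball, $\Delta$ is within $\bar M/\sqrt n$ of its affine Taylor polynomial at $m$. All norms on affine maps are equivalent, so

$$
|\Delta(m)|+\|\nabla\Delta(m)\|\lesssim\mathcal E+\bar M/\sqrt n\lesssim c_1 .
$$

Moreover, $\nabla\Delta$ varies by at most $4\bar MR'/\sqrt n\le4c_1$ over $B_{R'}$. We choose $c_1$ so that $|\Delta(m)|\le1$ and $\Delta$ is $\kappa/2$-Lipschitz on $B_{R'}$.

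Let $\Pi$ be the projection onto $B_{R'}$, and put $F'=F+h\,\Delta\circ\Pi$ and $Q'=Q_{F'}$. The map $F'$ is $(1-\kappa h/2)$-Lipschitz, and its fixed point $m'$ satisfies $|m'-m|\le2/\kappa$. The kernels $Q'$ and $\hat Q$ agree on $B_{R'}$, whose complement is at distance at least $R'/3$ from $m'$. Lemma 3(b) with exponent $\kappa/8$, together with (6), gives for large $C'$

$$
d_{\rm TV}(\mu\hat Q^K,\mu Q'^K)\lesssim(1+T)e^{-\kappa R'^2/72}\le1/n. \tag{11}
$$

Next write $Q'^K-Q^K=\sum_{k<K}Q^k(Q'-Q)Q'^{K-1-k}$. Lemma 3(a), applied to $F'$, supplies weights $w'_j$ with $\sum_jhw_j'\lesssim1$ such that

$$
|\mu Q'^Kf-\mu Q^Kf|\le\sum_{k<K}hw'_{K-k}\,\mathsf E_\mu|\Delta(\Pi Y_k)| .
$$

We have $|\Delta(\Pi y)|\le|\Delta_R(y)|+(1+\kappa|y-m|)1_{\{|y|\ge R\}}$. At $y=Y_k$, the first term has expectation $O(\mathcal E)$ by Lemma 4. The second has expectation $O(Re^{-a(R-|m|)^2})$, because $\mathsf E_\mu e^{a|Y_k-m|^2}\lesssim1$ by Lemma 3(b) and (6). Hence

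$$
d_{\rm TV}(\mu Q'^K,\mu Q^K)\lesssim\mathcal E+Re^{-a(R-|m|)^2}. \tag{12}
$$

Square (11) and (12), and take expectations using (8) and Lemma 2. Together with (10), this bounds the last term of (7) by $O(\varepsilon^2+n^{-2}\log(n+T))$. Adding (9) proves the theorem. ∎

It remains to bound the moments of $\mathcal E$. This step does not use Assumption 2.

**Lemma 2.** *Under Assumption 3 there is a constant $\sigma_0$ such that, under Assumption 1,*

$$
\mathbb E[\mathcal E^21_G]\lesssim\varepsilon^2,\qquad \mathbb E[\mathcal E^41_G]\lesssim\varepsilon^4+\varepsilon_4^4/n .
$$

*Proof.* Fix $|\alpha|<R$ and $\theta=\theta^*+\alpha/\sqrt n$. We first bound the random weight $\gamma(\alpha)$ by products over the observations. For $\beta\in(0,1)$,

$$
|\alpha-m|^2\ge2\beta|\alpha|(|\alpha|-|m|)-\beta^2|\alpha|^2\ge\beta|\alpha|^2-2\beta|\alpha||m| .
$$

By Lemma 1(d), on $G$,

$$
\gamma(\alpha)\le e^{-b\beta|\alpha|^2+2b\beta C_*|\alpha|}\sum_te^{t^TZ}, \tag{13}
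$$

where $t$ ranges over the $2d$ vectors of length $2b\beta C_*|\alpha|$ along the coordinate axes. Fix $\beta$ so small that $\lambda_L|t|^2\le b\beta|\alpha|^2$.

Let $S=\{x:|s(x)|\le n^{1/4}\}$, and define the probability measure

$$
d\tilde P=z^{-1}1_S\,e^{t^Ts/\sqrt n}\,dP_{\theta^*}.
$$

By (4), Jensen's inequality and Cauchy–Schwarz, the normalizer satisfies $1-Ce^{-c\sqrt n}\le z\le e^{\lambda_L|t|^2/(2n)}$. On $G$, every observation lies in $S$. Writing $\tilde{\mathbb E}$ for expectation under i.i.d. sampling from $\tilde P$, we obtain

$$
\mathbb E\big[|\Delta(\alpha)|^pe^{t^TZ}1_G\big]\le z^n\,\tilde{\mathbb E}|\Delta(\alpha)|^p\le e^{b\beta|\alpha|^2/2}\,\tilde{\mathbb E}|\Delta(\alpha)|^p .
$$

We now compare $\tilde P$ with $P_\theta$. Let $\omega=d\tilde P/dP_\theta$. On $S$, (4) gives

$$
\log\omega=(t-\alpha)^Ts/\sqrt n+O\big((1+|\alpha|^2)/n\big).
$$

This is bounded, since $|t|+|\alpha|\lesssim\sqrt{\log n}$. Thus $\omega\lesssim1$, and $|\omega-1|\lesssim(1+|\alpha|)(1+|s|)/\sqrt n$ on $S$. Also $dP_\theta/dP_{\theta^*}\lesssim e^{|s|}$ by (4), so $\mathbb E_\theta|s|^2\lesssim1$ and $P_\theta(S^c)\lesssim1/n$. It follows that

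$$
\mathbb E_\theta(\omega-1)^2\lesssim(1+|\alpha|^2)/n .
$$

Put $v_p(\theta)=\mathbb E_\theta|e(\theta,X)|^p$ and $\varepsilon(\theta)^2=v_2(\theta)+n|\mathbb E_\theta\hat s(\theta,X)|^2$. Since $\mathbb E_\theta e=\mathbb E_\theta\hat s$, Cauchy–Schwarz gives

$$
\tilde{\mathbb E}|e|^p\lesssim v_p(\theta),\qquad
n|\tilde{\mathbb E}e|^2\le2n|\mathbb E_\theta\hat s|^2+2nv_2(\theta)\,\mathbb E_\theta(\omega-1)^2\lesssim(1+|\alpha|^2)\varepsilon(\theta)^2 .
$$

Expanding the second and fourth moments of an i.i.d. sum yields

$$
\tilde{\mathbb E}|\Delta(\alpha)|^2\lesssim(1+|\alpha|^2)\varepsilon(\theta)^2,\qquad
\tilde{\mathbb E}|\Delta(\alpha)|^4\lesssim(1+|\alpha|^2)^2\varepsilon(\theta)^4+v_4(\theta)/n .
$$

Set $c_0=b\beta/4$ and $\sigma_0^2=1/c_0$. By (13) and $\gamma^2\le\gamma$,

$$
\mathbb E[|\Delta|^2\gamma1_G]\lesssim e^{-c_0|\alpha|^2}\varepsilon(\theta)^2,\qquad
\mathbb E[|\Delta|^4\gamma^21_G]^{1/2}\lesssim e^{-c_0|\alpha|^2/2}\Big(\varepsilon(\theta)^2+\sqrt{v_4(\theta)/n}\Big).
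$$

For $\sigma\ge\sigma_0$ we have $e^{-c_0|\alpha|^2/2}d\alpha\lesssim q(\theta)d\theta$. Integrating the first bound proves the first claim. Minkowski's integral inequality, the second bound and Cauchy–Schwarz give $\mathbb E[\mathcal E^41_G]^{1/2}\lesssim\varepsilon^2+\varepsilon_4^2/\sqrt n$. ∎

### B.4 Proof of Theorem 2

The bounds (7) and (9) do not use Assumption 2. We show that on $G$,

$$
d_{\rm TV}(\mu\hat Q^K,\mu Q^K)\lesssim\mathcal E+\min\{1,T\mathcal E^2\}+(1+T)e^{-a(R-|m|)_+^2}. \tag{14}
$$

The theorem then follows from (8) and Lemma 2, because $\min\{1,x\}^2\le\min\{x,x^2\}$.

For a path $(Y_k)$, define

$$
A_k=\frac h2\sum_{j\le k}|\Delta_R(Y_j)|^2,\qquad A=A_{K-1},\qquad D_k=\Delta_R(Y_k)1_{\{A_k\le1\}} .
$$

Let $\mathsf P^\circ_x$ be the law of the path that starts at $x$ and follows $Y_{k+1}=F(Y_k)+hD_k+\sqrt{2h}\,U_k$. Its density with respect to $\mathsf P_x$ is $\mathcal Z=e^{N-\langle N\rangle/2}$, where

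$$
N=\sqrt{h/2}\sum_{k<K}D_k^TU_k,\qquad \langle N\rangle=\frac h2\sum_{k<K}|D_k|^2\le\min\{1,A\},
$$

and the $U_k$ in $N$ are the innovations under $\mathsf P_x$. Since $e^{2N-2\langle N\rangle}$ has mean one, $\mathsf E_x\mathcal Z^2\le\exp(1)$. Also, $\mathrm{KL}(\mathsf P_x\|\mathsf P_x^\circ)\le\frac12\mathsf E_x\min\{1,A\}$.

**Part 1: The truncated chain and the exact chain.** Telescope $Q^{K-k}f(Y_k)$ under $\mathsf P_x^\circ$. With $\psi_j$ and $w_j$ from Lemma 3(a),

$$
\begin{aligned}
|\mathsf E_x^\circ f(Y_K)-Q^Kf(x)|
&=\Big|\sum_{k<K}\mathsf E_x^\circ\big[\psi_{K-k}(F(Y_k)+hD_k)-\psi_{K-k}(F(Y_k))\big]\Big|\\
&\le\sum_{k<K}hw_{K-k}\,\mathsf E_x[\mathcal Z|\Delta_R(Y_k)|]
\lesssim\sum_{k<K}hw_{K-k}\big(\mathsf E_x|\Delta_R(Y_k)|^2\big)^{1/2}.
\end{aligned}
$$

By Lemma 4, the integral of the right side against $\mu$ is $O(\mathcal E)$.

**Part 2: The truncated chain and the learned chain.** Let $O=\{\max_{k<K}|Y_k|\ge R\}$ and $O'=O\cup\{A>1\}$. The two path densities coincide outside $O'$, so their total variation distance is at most $\mathsf P_x^\circ(O')$.

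For any densities $p$ and $p^\circ$, we have $p^\circ\le2p+2(\sqrt{p^\circ}-\sqrt p)^2$ and $\int(\sqrt{p^\circ}-\sqrt p)^2\le\mathrm{KL}(p\|p^\circ)$. Therefore

$$
\mathsf P_x^\circ(O')\le2\mathsf P_x(O)+3\,\mathsf E_x\min\{1,A\}.
$$

Lemma 3(b) and (6) give $\mathsf P_\mu(O)\lesssim(1+T)e^{-a(R-|m|)_+^2}$. Split $A=A'+A''$, where $A'$ contains the terms with index below $J$. By (6), Cauchy–Schwarz and Lemma 4,

$$
\mathsf E_\mu\min\{1,A\}\lesssim(\mathsf E_\nu A')^{1/2}+\min\{1,\mathsf E_\mu A''\}\lesssim\mathcal E+\min\{1,T\mathcal E^2\}.
$$

Combining the two parts proves (14). ∎

### B.5 Proof of Corollary 1

Only the conditions $\lambda>0$ and $C_0^2\ge12/\lambda$ need checking. Let $v$ be a unit eigenvector of $I$ for $\lambda$, and let $\Psi=-\log\pi_n$. Fix a small $r>0$. The proof of (5) does not use $\lambda>0$. By (2), with probability tending to one, both (5) and $\pi_n(B_\varrho^c)\le1/n$ hold. We work with such data.

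Put $g(\alpha)=v^T\alpha-\int v^T\alpha\,d\pi_n$ and $\chi_n=\chi(\cdot/\varrho)$. The log-Sobolev inequality implies the Poincaré inequality, so $\int g^2d\pi_n\le C_{\rm LSI}$. Two integrations by parts give

$$
\int g\chi_n\partial_v\Psi\,d\pi_n=\int(\chi_n+g\,\partial_v\chi_n)\,d\pi_n=1-o(1),
$$

$$
\Gamma^2:=\int(\chi_n\partial_v\Psi)^2d\pi_n=\int\big(\chi_n^2\partial_v^2\Psi+2\chi_n\,\partial_v\chi_n\,\partial_v\Psi\big)d\pi_n\le\lambda+3rC_5+o(1)(1+\Gamma).
$$

Cauchy–Schwarz gives $1-o(1)\le C_{\rm LSI}\Gamma^2$. Letting $n\to\infty$ and then $r\to0$ proves $\lambda\ge1/C_{\rm LSI}$.

With probability at least $1/2$, we also have $|Z|\le C$. Then, on $B_\varrho$,

$$
|\Psi(\alpha)-\Psi(0)-\alpha^TI\alpha/2|\le(C+1)|\alpha|+2rC_5|\alpha|^2 .
$$

For small $r$, this and $\pi_n(B_\varrho)\ge1/2$ bound $\pi_n(0)$ below by a positive constant. With $u=n^{1/4}$, the unit ball about $(u+2)v$ therefore has posterior mass at least $\exp\{-(\lambda/2+2rC_5+o(1))u^2\}$. Comparing with (2) and letting $r\to0$ gives $C_1\le\lambda/2$. Hence $C_0^2\ge6/C_1\ge12/\lambda$.

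For $T\le e^{cn}$, each term of Theorem 1 with $\kappa=\lambda/2$ is $O(\mathsf B^2)$. For $T>e^{cn}$, we have $\mathsf B\gtrsim1$, and the claim is trivial. ∎

### B.6 Proof of Theorem 3

In all the examples, the posterior of $\theta$ is Gaussian with precision between $n$ and $3n$. The hypotheses of JWY on the model follow from Gaussian tail bounds and the Gaussian log-Sobolev inequality.

We use the following elementary fact. For two univariate Gaussians with variances in a fixed compact subset of $(0,\infty)$ and a bounded difference of means, $d_{\rm TV}$ is at least a constant times the sum of the absolute differences of their means and variances.

**(a)** Let $P_\theta^\pm=\mathcal N((\theta\pm v)(1,\pm u),\mathrm{Id}_2)$, with true parameters $\theta^*_\pm=\mp v$, and take $\hat s(\theta,x)=x_1-\theta$. If $(\xi_1,\xi_2)$ is the noise under $P^\pm_\theta$, then $s^*=\xi_1\pm u\xi_2$ and $\hat s=\xi_1\pm v$. This gives the stated errors.

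In both models the data are standard Gaussian. Let $(\bar X_1,\bar X_2)$ be their mean. The posteriors $\pi_n^\pm$ have precision $p=n(1+u^2)+1$, and their means differ by

$$
2n\,|u\bar X_2-(1+u^2)v|/\sqrt p
$$

standard deviations. On the event $-2\le\sqrt n\bar X_2\le-1$, this number lies between $u+\sqrt nv$ and $8$. By the triangle inequality, on this event every law $\rho$ satisfies

$$
d_{\rm TV}^2(\rho,\pi_n^+)+d_{\rm TV}^2(\rho,\pi_n^-)\gtrsim u^2+nv^2\ge\tfrac12(\tilde\varepsilon_1^2+n\tilde\varepsilon_3^2).
$$

The event has fixed positive probability, which proves the first claim. For (1), start both chains from $\pi_n^+$ on this event, and from their own posteriors otherwise. These are warm starts, and the two outputs coincide on the event.

**(b)** Take $P_\theta=\mathcal N(\theta,1)$ and $\theta^*=0$. The posterior of $\alpha$ has precision $p=1+1/n$. Start from this law shifted by one, and put $\rho=1-hp$. After $K$ steps the law is Gaussian. Its mean exceeds the posterior mean by $\rho^K$, and its variance exceeds the posterior variance by $(1-\rho^{2K})h/(2-hp)\gtrsim h$.

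**(c)** Use the model of (b), attach an independent $\mathrm{Unif}[0,1]$ coordinate $w$ to each observation, and take $\mu_0=\pi_n$. Let $H$ be smooth and odd, with $H=0$ on $[-1,1]$ and $H(y)=4y$ for $|y|\ge2$. For $R\le R_*\le\sqrt n$, set

$$
e(\theta,x,w)=1_{\{w\le\beta\}}\sqrt n\,R_*H(\sqrt n\,\theta/R_*),\qquad \beta=R_*^2/(2n^3).
$$

This function vanishes on $\mathcal A_n$, so all three errors are zero. The envelope of its second derivative has second moment $\|H''\|_\infty^2/2$. With probability at least $1-1/(2n)$ no observation has $w\le\beta$, so the growth conditions of JWY hold as well.

With probability $\gtrsim R_*^2/n^2$, exactly one observation has $w\le\beta$ and $|Z|\le1$. The drift is then $Z-p\alpha+R_*H(\alpha/R_*)$. It is $O(R_*)$ on $[-3R_*,3R_*]$, and it points outward with size at least one where $|\alpha|\ge2R_*$.

In each block of $J$ steps, the summed noise is large enough to force an exit from $(-3R_*,3R_*)$ with probability at least $e^{-C_2R_*^2}$, for a constant $C_2$. There are at least $\lfloor T/2\rfloor$ blocks. If $T\ge e^{2C_2R_*^2}$, an exit therefore occurs by step $K$ with probability $1-o(1)$.

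After an exit to the right, $e^{-\alpha^{(k)}}$ is a supermartingale until the chain falls below $2R_*$. Such a return has probability at most $e^{-R_*}$. The left side is symmetric. Thus $\hat\pi_n(|\alpha|\ge2R_*)=1-o(1)$, while $\pi_n(|\alpha|\ge2R_*)=o(1)$. This gives $\mathbb E\,d_{\rm TV}^2\gtrsim R_*^2/n^2$.

Take $C=2C_2\max\{1,C_0^2\}$ and $R_*^2=\min\{n,(\log T)/(2C_2)\}$ to obtain the first case. For $T\ge e^{Cn}$, take $e(\theta,x,w)=H(\theta)$, which also satisfies the hypotheses. The same argument then applies with $R_*=\sqrt n$ whenever $|Z|\le1$.

**(d)** Take $P_\theta=\mathcal N(\theta,\mathrm{Id}_3)$ and $\theta^*=0$, with the ancillary coordinate $w$. For a large constant $T_0$, put $r_1=T_0/T\le1$, $r_0=r_1^4/T_0$, and

$$
\varphi(\alpha)=2\log\Big(1+\frac{r_1^2}{|\alpha|^2+r_0^2}\Big),\qquad
e(\theta,x,w)=1_{\{w\le uT/n\}}\sqrt n\,(\nabla\varphi)(\sqrt n\,\theta).
$$

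Since $|\nabla\varphi|\le4r_1^2/\{|\alpha|(|\alpha|^2+r_1^2)\}$, we have $\int|\nabla\varphi|^2\lesssim r_1$. Hence $\varepsilon^2\lesssim(uT+u^2T^2)r_1\le2T_0u$. The implied constants in this proof do not depend on $T_0$.

With probability $\gtrsim uT$, exactly one observation has $w\le uT/n$ and $|Z|\le1$. On this event, the density $\pi_n$ is bounded above and below by positive constants on $B_2$. The chain is the Euler scheme of a diffusion with smooth Lipschitz drift, which is reversible for the finite measure $e^\varphi\pi_n$.

Let $\mathcal P_t$ be the semigroup of this diffusion. Its law at time $T$ is $g\,e^\varphi\pi_n$, where $g=\mathcal P_Te^{-\varphi}\ge0$. Conservation of mass and the spectral theorem give

$$
\int g\,e^\varphi d\pi_n=1,\qquad \int|\nabla g|^2e^\varphi d\pi_n\le\frac1T\int e^{-\varphi}d\pi_n\le\frac1T .
$$

Let $\bar g(\rho)$ be the average of $g$ over the sphere of radius $\rho$. The shell $r_0\le|\alpha|\le2r_0$ has $e^\varphi\pi_n$-mass $\gtrsim r_1^4/r_0=T_0$. So $\bar g(\rho_0)\lesssim1/T_0$ for some $\rho_0\in[r_0,2r_0]$.

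For $\rho\ge r_0$ we have $e^{-\varphi}\le\min\{1,4\rho^4/r_1^4\}$, so $\int_{r_0}^\infty\rho^{-2}e^{-\varphi}d\rho\le3/r_1$. By Cauchy–Schwarz, for $\rho_1\in[1,2]$,

$$
|\bar g(\rho_1)-\bar g(\rho_0)|^2\le\frac3{r_1}\int_{r_0}^2|\bar g'(\rho)|^2\rho^2e^\varphi\,d\rho\lesssim\frac1{r_1T}=\frac1{T_0}.
$$

On the shell $1\le|\alpha|\le2$ we have $e^\varphi\le4$, so the diffusion gives this shell mass $O(T_0^{-1/2})$. For large $T_0$, this is less than half of its posterior mass, which is bounded below. The Euler scheme converges weakly to the diffusion as $K\to\infty$. Fatou's lemma completes the proof. ∎

### B.7 Auxiliary Lemmas

**Lemma 3.** *Let $F$ be any $(1-\kappa'h)$-Lipschitz map with fixed point $m'$, where $\kappa'>0$ is fixed and $h$ is small. Let $(Y_k)$ have kernel $Q_F$.*

*(a) For $0\le f\le1$ and $j\ge1$, the function $\psi_j(z)=\mathsf E\,(Q_F^{j-1}f)(z+\sqrt{2h}\,U)$ is $w_j$-Lipschitz, where $w_j=Ce^{-\kappa'jh}(1+(jh)^{-1/2})$. Moreover, $Q_F^jf=\psi_j\circ F$ and $\sum_jhw_j\lesssim1$.*

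*(b) For fixed $0<a'\le\kappa'/4$, put $\mathcal L(x)=e^{a'|x-m'|^2}$. Then $\sup_k\mathsf E\mathcal L(Y_k)\le\mathsf E\mathcal L(Y_0)+C$, and for $u\ge0$,*

$$
\mathsf P\Big(\max_{k\le K}|Y_k-m'|\ge u\Big)\le\big(\mathsf E\mathcal L(Y_0)+CT\big)e^{-a'u^2}.
$$

*Proof.* (a) Start from $z_0=z$ and $z'_0=z'$. For $0\le i<j$, define

$$
y_{i+1}=z_i+\sqrt{2h}\,U_i,\qquad y'_{i+1}=z'_i+\frac{z_i-z_i'}{j-i}+\sqrt{2h}\,U_i,
$$

with $z_{i+1}=F(y_{i+1})$ and $z'_{i+1}=F(y'_{i+1})$. By induction, $|z_i-z_i'|\le|z-z'|(j-i)/j$. Each added shift therefore has size at most $|z-z'|/j$, and $y_j'=y_j$.

By the chain rule, the Kullback–Leibler divergence of the shifted path from the unshifted path started at $z'$ is at most $|z-z'|^2/(4jh)$. Pinsker's inequality gives $\operatorname{Lip}(\psi_j)\le(8jh)^{-1/2}$. For $j>J$, coupling the first $j-J$ steps with the same noise gives $\operatorname{Lip}(\psi_j)\le(1-\kappa'h)^{j-J}\operatorname{Lip}(\psi_J)$. These two bounds prove (a).

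(b) A Gaussian integral and $1-4a'h\ge1-\kappa'h$ give

$$
Q_F\mathcal L(x)=(1-4a'h)^{-d/2}\exp\Big(\frac{a'|F(x)-m'|^2}{1-4a'h}\Big)\le\mathcal L(x)\,e^{h(C-a'\kappa'|x-m'|^2)} .
$$

Separating the cases $a'\kappa'|x-m'|^2\ge C+1$ and $a'\kappa'|x-m'|^2<C+1$ yields $Q_F\mathcal L\le e^{-h}\mathcal L+C'h$. Iterating proves the moment bound. The process $\mathcal L(Y_k)+C'(K-k)h$, $k\le K$, is a nonnegative supermartingale, which proves the maximal inequality. ∎

**Lemma 4.** *On $G$, the densities satisfy $\nu Q^k\lesssim\gamma$ for $k<J$ and $\mu Q^k\lesssim\gamma$ for $k\ge J$. Consequently, uniformly in $k\ge0$,*

$$
\mathsf E_\mu|\Delta_R(Y_k)|\le\int\big(\mathsf E_x|\Delta_R(Y_k)|^2\big)^{1/2}\mu(dx)\lesssim\mathcal E .
$$

*Proof.* Write $\phi_{z,v}$ for the density of $\mathcal N(z,v\,\mathrm{Id})$. The map $F=\mathrm{id}-h\nabla V$ is a bijection with

$$
(1-Lh)|x-y|\le|F(x)-F(y)|\le|x-y| .
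$$

By a change of variables and a Gaussian convolution, one step of $Q$ takes a density bounded by $A\phi_{z,v}$ to one bounded by $A(1-Lh)^{-d}\phi_{F(z),v+2h}$. Over $J$ steps, the accumulated factor is bounded. Since $\nu\lesssim\phi_{m,1/\kappa}$, the first claim follows from the choice of $b$.

The same argument, with $2Jh\in[2,4]$ and $|F^J(x)-m|\le|x-m|$, gives

$$
Q^J(x,y)\lesssim e^{-|y-F^J(x)|^2/8}\le e^{-b|y-m|^2+2b|x-m|^2}.
$$

Integrate against $\mu Q^{k-J}$. Since $2b\le a$, Lemma 3(b) and (6) prove the second claim.

For the final inequality, use Cauchy–Schwarz, (6) and the first claim when $k<J$. When $k\ge J$, use Jensen's inequality and the second claim. ∎
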